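# Collapse of Information Transfer under Inductive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Work on learning in the Bala-Goyal game asks whether the players find the efficient network. We ask how much information they receive when they do not. With $n$ players and a cost $c<1$ per visit, every Nash equilibrium gives each player at least $(1-c)(n-1)$ pieces of information in expectation. Reinforcement learners secure this amount on logarithmic average. Fictitious play offers no comparable guarantee. For every cost, every sufficiently large group and every choice of priors, there is a finite history after which nobody ever again receives more than $14n^{2/3}$ pieces in a round. Along an arithmetic progression of group sizes the bound is a constant. The collapse involves no ties, and it occurs from the first round for an open set of priors. Meanwhile the players' beliefs converge to a Nash equilibrium.

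*Keywords:* Information, network formation, inductive logic, fictitious play, reinforcement learning.

## 1. Introduction and background

An agent who depends on others for her knowledge has to decide whom to consult. A source is worth more the more it has heard, so she must predict whom her sources will consult in turn. It is natural to base this prediction on their past behavior, for instance by one of Carnap's inductive methods [6]. If everybody does so and maximizes expected utility, the community follows fictitious play.

Huttegger and Skyrms [10] studied such a community in the network game of Bala and Goyal [1], where the efficient network is a circle. They proved, for a range of costs, that three fictitious players with uniform priors find the circle, and they gave evidence that reinforcement learners often miss it. Later work has examined how simpler agents can build efficient networks [3, 11].

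The inefficient outcomes exhibited in [10] are mild. A group that settles on a star pays for too many visits, but everybody still learns everything. This leaves a more basic question, which seems not to have been raised. *How much information are the learners sure to receive?*

There is an obvious benchmark. A player can visit all $n-1$ others at a cost of $c<1$ each. Hence a fictitious player always expects at least a fraction $1-c$ of the available information, and in any equilibrium such expectations are correct. We show that what she actually receives can remain bounded, by a constant of order $1+\log(1/c)$, in arbitrarily large groups. This can happen to all players at once and last forever, and no choice of priors rules it out (Theorem 5.4). Reinforcement learners cannot fail in this way (Theorem 4.1).

The closest precedents are the examples of Fudenberg and Kreps [7] and Jordan [12], in which two fictitious players keep miscoordinating while their frequencies approach a mixed equilibrium. We owe the basic mechanism to them. Monderer, Samet and Sela [13] study the gap between expected and realized payoffs, and the performance of fictitious play in two-person games is examined in [9, 14]. Oscillating learners can also do much worse than equilibrium in routing games [15].

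None of these results applies to the Bala-Goyal game, where we are not free to design the payoffs. We need a mixed equilibrium that resists all $2^{n-1}$ strategies of each player and whose connectivity depends on independent randomization. We then have to keep arbitrarily many players synchronized, although they have different priors and different positions in the network.

Section 2 fixes the learning rules, and Section 3 constructs the equilibrium. Sections 4 and 5 treat reinforcement learning and fictitious play. Section 6 discusses the scope of the results.

## 2. Two ways of learning from the past

### Preliminaries

A finite game is played in rounds $t=1,2,\dots$, with simultaneous moves. The payoff function of player $i$, extended multilinearly to mixed strategies, is $u_i$. A *history* is any finite sequence of pure strategy profiles. Logarithms are natural.

### Reinforcement learning

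We use the rule of Roth and Erev [16], called the basic model in [10]. A player starts with a positive propensity for each strategy. In each round she draws a strategy with probability proportional to its propensity, and then adds her payoff to that propensity.

### Fictitious play

Player $i$ has a prior weight $\lambda^i_j(b)\ge 0$ for each strategy $b$ of each other player $j$. Put $\Lambda^i_j=\sum_b\lambda^i_j(b)$. If $j$ has used $b$ in $N_j(b)$ of the first $t$ rounds, then $i$ assigns it the probability
$$z^i_j(b)=\frac{\lambda^i_j(b)+N_j(b)}{\Lambda^i_j+t}.$$
She treats the other players as independent and chooses a best response. (If some $\Lambda^i_j$ is zero, her first move is arbitrary.) The priors are *common* if $\lambda^i_j$ does not depend on $i$.

## 3. The information game and a mixed equilibrium

### The game

Each of $n$ players owns one piece of information and chooses a set $a_i$ of other players to visit. A visit by $i$ to $j$ is a directed link from $i$ to $j$. Let $I_i$ be the number of other players reachable from $i$ along directed paths. Player $i$ receives $I_i$ pieces of information, and her payoff is
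$$u_i=I_i-c|a_i|,\qquad 0<c<1 .$$
Payoffs are nonnegative, since $I_i\ge|a_i|$. Visiting everybody pays
$$\underline u=(1-c)(n-1)$$
whatever the others do. Thus a best response to any belief has expected payoff at least $\underline u$, and hence expected information at least $\underline u$. In particular this holds in every Nash equilibrium.

### Teams and scouts

Divide the players into three *layers*, indexed by $\ell$ modulo 3. Layer $\ell$ consists of $M_\ell$ *teams* of $W_\ell\ge k+1$ players each. Each team is arranged as a rooted tree with $k$ leaves, the same tree being used throughout a layer. We call the root the *head*, the leaves *scouts*, and all non-leaves *inner players*. We assume throughout that
$$k\ge k_0,\qquad M\ge k^2,\qquad M_0,M_1,M_2\in\{M,M+1\}. \tag{1}$$
Here $k_0$ is an absolute constant, large enough for the estimates below. The constants implied by $O(\cdot)$ are absolute unless we say otherwise.

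Define a mixed profile $\mathbf p^*$ as follows.

- Each inner player visits exactly her children in the tree.
- Each scout of layer $\ell$ visits one head of layer $\ell+1$, chosen uniformly.

If the scouts draw independently, their links spread over most of the population. If all scouts of each layer choose the same head, nobody reaches more than four teams. We shall exploit this difference.

Independent play of $\mathbf p^*$ induces a random directed graph $D$ on the teams, with $k$ links leaving each team. For a set $E$ of at most two scouts, let $D_E$ be this graph with their links deleted. Let $\mathrm{An}_E(v)$ be the set of teams from which the team $v$ is reachable in $D_E$, including $v$. For a set $A$ of teams put
$$\pi_E(A)=\sum_{v\in A}\mathbb P(\mathrm{An}_E(v)=A).$$
Call $A$ *proper* if it omits some team, and write $\varepsilon=e^{-5k/4}$.

The next lemma says that a proper set of ancestors is usually a single team that nobody visits. It is a first-moment estimate of a kind familiar for random $k$-out graphs (compare [5]).

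**Lemma 3.1.** *For distinct teams $x,y$:*

*(a) $\pi_E(\{x\})=(1+O(1/k))e^{-k}$, and in particular $\frac12e^{-k}\le\pi_E(\{x\})\le2e^{-k}$;*

*(b) the sum of $\pi_E(A)$ over proper sets containing $x$ and $y$ is at most $\varepsilon/M$;*

*(c) the sum of $\pi_E(A)$ over proper sets $A\ni x$ with $|A|\ge2$ is at most $4\varepsilon$;*

*(d) the expected number of teams reachable in $D_E$ from $x$ but not from $y$ is at most $3e^{-k}$.*

PROOF. If $x$ is in layer $\ell$, then $\pi_E(\{x\})=(1-1/M_\ell)^{kM_{\ell-1}-d}$ for some $0\le d\le2$. The logarithm of this number is $-k+O(k/M)$, which gives (a). There are at most $4M$ teams, so (c) follows from (b) by summing over $y$. The expectation in (d) is $\sum_{A\ni x,\,A\not\ni y}\pi_E(A)\le 2e^{-k}+4\varepsilon\le3e^{-k}$. It remains to prove (b).

*Small sets.* Let $s=|A|\le M/8$. If $\mathrm{An}_E(v)=A$, then no link enters $A$ from outside, and each of the $s-1$ teams of $A\setminus\{v\}$ has a link into $A$. These two events are independent.

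In each layer at least $7kM/8-2\ge3k(M+1)/4$ undeleted links start outside $A$. So the first event has probability at most $e^{-3ks/4}$. The second has probability at most $(ks/M)^{s-1}$. Since $s^s/(s-2)!\le s^2e^s$, the small sets containing $x$ and $y$ contribute at most
$$\sum_{s\ge2}\frac{(4M)^{s-2}}{(s-2)!}\,s\Big(\frac{ks}{M}\Big)^{s-1}e^{-3ks/4}
\le\frac1M\sum_{s\ge2}s^2\big(4ek\,e^{-3k/4}\big)^s=\frac{O(k^2e^{-3k/2})}{M}.$$
This is at most $\varepsilon/(2M)$.

*Large sets.* Call a set of teams *closed* if no link leaves it. The complement of a set of ancestors is closed. Hence the proper sets with $|A|>M/8$ contribute at most $4MP$, where $P$ is the probability that some nonempty closed set $C$ omits more than $M/8$ teams. For a candidate $C$, let $m$ be the largest number of its teams in one layer.

Suppose $m\le M/2$. There are at most $(e(M+1)/m)^{3m}\le(M/m)^{9m}$ candidates with this value of $m$. Each emits at least $km-2\ge km/2$ links, so it is closed with probability at most $(m/M)^{km/2}$. Since $(m/M)^m\le1/M$ for $1\le m\le M/2$, all these candidates together contribute at most $M^{10-k/2}$ to $P$.

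Suppose $m>M/2$. Call a layer *nearly full* if $C$ omits at most $M/24$ of its teams. Some layer is not nearly full. Moving forward from a layer with more than $M/2$ teams in $C$, we therefore find a layer with more than $M/2$ teams in $C$ whose successor is not nearly full. Each link from these teams leaves $C$ with probability at least $1/25$. So these candidates contribute at most $2^{4M}(24/25)^{kM/2-2}\le e^{-kM/100}$ to $P$.

By (1), $4M(M^{10-k/2}+e^{-kM/100})\le\varepsilon/(2M)$. ■

Let $W_v$ be the size of team $v$, and put
$$\omega_E(A)=\sum_{v\in A}W_v\,\mathbb P(\mathrm{An}_E(v)=A),\qquad T(x)=\sum_{A\ni x}\omega_\emptyset(A).$$
Thus $T(x)$ is the expected number of players reachable from the head of $x$ under $\mathbf p^*$, counting the head herself. Let $W=\min_\ell W_\ell$. We call the division into teams *admissible* if (1) holds and
$$\max_\ell W_\ell\le2W,\qquad 12We^{-k}<c,\qquad |T(x)-T(y)|\le\frac{We^{-k}}{10M}\ \text{ for all }x,y. \tag{2}$$

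**Theorem 3.2.** *For an admissible division, each player's pure best responses to $\mathbf p^*$ are exactly the strategies she uses in $\mathbf p^*$. In particular, $\mathbf p^*$ is a Nash equilibrium.*

PROOF. *Additional visits.* Suppose player $i$ follows $\mathbf p^*$ and also visits a member of team $x$. Let $j$ be a scout below $i$ in her tree, with $j=i$ if $i$ is a scout. Let $r$ be the team that $j$ visits, which is independent of $D_{\{j\}}$.

A path to a newly reached player cannot use the link of $j$. So that player's team is reachable from $x$ in $D_{\{j\}}$. It is not reachable from $r$, since $i$ already reaches the head of $r$. By Lemma 3.1(d) and (2), the expected gain in information is at most $6We^{-k}<c/2$. The gain from several additional visits is at most the sum of their separate gains.

*Inner players.* Nobody else visits the children of an inner player. Adding an omitted child therefore gains at least $1>c$, so every best response includes all her children. By the previous step it includes nothing else.

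*Scouts.* Let $i$ be a scout of team $o$ in layer $\ell$, and put $E=\{i\}$. Let $F(x)$ be her expected information if she visits only the head of $x$. Fix a team $r$ of layer $\ell+1$. By symmetry, all strategies in her support pay $F(r)-c>0$.

The empty strategy pays $0$. A strategy $a$ with $|a|\ge2$ reaches no more players than $a$ together with the head of $r$. By the first step it pays less than
$$F(r)+|a|c/2-|a|c\le F(r)-c.$$
A single visit to a non-head is strictly worse than a visit to the head of the same team. Indeed, the head reaches the whole team, and with positive probability nobody else visits the head.

It remains to show that $F(r)>F(x)$ for every team $x$ outside layer $\ell+1$. The idea is that, with $i$'s own link left out, layer $\ell+1$ is slightly less well covered than the others. Since $i$ does not count herself,
$$F(x)=\sum_{A\ni x}w(A),\qquad w(A)=\omega_E(A)-\mathbb P(\mathrm{An}_E(o)=A)\ge0 .$$
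Put $d(A)=w(A)-\omega_\emptyset(A)$, and let $\beta(A)$ be the number of teams of $A$ in layer $\ell+1$.

The ancestors of $v\in A$ are exactly $A$ when no link enters $A$ and all teams of $A$ reach $v$ within $A$. If $o\notin A$, this event holds in $D$ precisely when it holds in $D_E$ and the link of $i$ avoids $A$. If $o\in A$, restoring the link of $i$ cannot destroy the event. Consequently
$$d(A)=\frac{\beta(A)}{M_{\ell+1}}\,\omega_E(A)\quad\text{if }o\notin A,\qquad -\omega_\emptyset(A)\le d(A)\le0\quad\text{if }o\in A .$$
Now
$$F(r)-F(x)=T(r)-T(x)+\sum_{A\ni r,\,A\not\ni x}d(A)-\sum_{A\ni x,\,A\not\ni r}d(A).$$
In the first sum, $d(\{r\})\ge We^{-k}/(3M)$ by Lemma 3.1(a). Its negative terms come from proper sets containing both $r$ and $o$. By Lemma 3.1(b) they total at least $-2W\varepsilon/M$. The second sum is at most
$$\frac{2W}{M}\sum_{y\text{ in layer }\ell+1}\ \ \sum_{A\ni x,y\text{ proper}}\pi_E(A)\le\frac{3W\varepsilon}{M}.$$
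Together with (2) this yields
$$F(r)-F(x)\ge\frac WM\Big(\frac{e^{-k}}3-\frac{e^{-k}}{10}-5\varepsilon\Big)>0. \qquad ■$$

From now on put $k_c=k_0+\lceil2\log(1/c)\rceil$.

**Lemma 3.3.** *Fix $c$. Every sufficiently large $n$ has an admissible division into teams of size at most $\frac72n^{2/3}$. Every sufficiently large multiple of $3(k_c+1)$ has one into teams of size $k_c+1$.*

PROOF. For the second claim take $k=k_c$ and three identical layers with $W_\ell=k+1$. Then $T$ is constant by symmetry, and $12(k+1)e^{-k}\le12(k+1)e^{-k/2}c<c$.

For the first claim take
$$k=\lceil\log n\rceil,\qquad M=\lfloor n^{1/3}/10\rfloor,\qquad M_0=M+1,\qquad M_1=M_2=M.$$
The value $T_\ell$ of $T$ on layer $\ell$ is a linear form in $(W_0,W_1,W_2)$ whose coefficients depend only on $k$ and $M$. By Lemma 3.1(a) and (c), for all real arguments,
$$T_\ell-T_{\ell'}=e^{-k}\Big(W_\ell-W_{\ell'}+O\big(k^{-1}\max_m|W_m|\big)\Big). \tag{3}$$
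The two homogeneous equations $T_0=T_1=T_2$ have a nonzero real solution $(w_0,w_1,w_2)$. By (3), the ratios of its coordinates are $1+O(1/k)$. Scale it so that $\sum_\ell M_\ell w_\ell=n$. Then $w_\ell\sim n/(3M)$ as $n\to\infty$.

Choose an integer $W_0\equiv n \pmod M$ within $M$ of $w_0$, let $W_1=\lfloor w_1\rfloor$, and determine $W_2$ by $\sum_\ell M_\ell W_\ell=n$. Then $W_2$ is an integer, and $|W_\ell-w_\ell|\le M+2$ for all $\ell$. Applying (3) to the differences $W_\ell-w_\ell$ gives
$$|T_\ell-T_{\ell'}|\le3(M+2)e^{-k}.$$
For large $n$ we have $W\ge300M^2$, so the last condition in (2) holds. The remaining requirements follow from $W_\ell\sim\frac{10}3n^{2/3}$ and $e^{-k}\le1/n$. ■

## 4. Information received by reinforcement learners

A reinforcement learner meets the benchmark $\underline u$ whether or not play converges. The following statement is a variant of Beggs's payoff guarantee [4], and its proof uses his martingale method. We include it for comparison.

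**Theorem 4.1.** *Let $I_i(t)$ be the information that a reinforcement learner $i$ receives in round $t$. Whatever her initial propensities and whatever the others do, almost surely*
$$\liminf_{T\to\infty}\frac1{\log T}\sum_{t=1}^T\frac{I_i(t)}t\ \ge\ (1-c)(n-1).$$

PROOF. Let $q_t$ be her propensity for visiting everybody after round $t$, and let $Q_t\le Q_0+nt$ be the sum of her propensities. Given the past, the expectation of $1/q_{t+1}$ is $(1-\eta_t)/q_t$, where
$$\eta_t=\frac{q_t}{Q_t}\cdot\frac{\underline u}{q_t+\underline u}<1 .$$
So $q_T^{-1}\prod_{t<T}(1-\eta_t)^{-1}$ is a nonnegative martingale, and it is almost surely bounded. With random constants, this gives
$$\sum_{t<T}\eta_t\le\log q_T+O(1)\le\log T+O(1).$$
The left side diverges, because $q_t\ge q_0$ and $Q_t\le Q_0+nt$. Hence $q_t\to\infty$ and $\eta_t\sim\underline u/Q_t$. Therefore $\sum_{t\le T}1/Q_t\le(1+o(1))(\log T)/\underline u$.

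By the Cauchy-Schwarz inequality,
$$\sum_{t=1}^T\frac{Q_t}{t^2}\ \ge\ \Big(\sum_{t=1}^T\frac1t\Big)^2\Big/\sum_{t=1}^T\frac1{Q_t}\ \ge\ (1-o(1))\,\underline u\log T .$$
Since $Q_t\le Q_0+\sum_{s\le t}I_i(s)$, the left side exceeds $\sum_{s\le T}I_i(s)/s$ by at most a constant. ■

The theorem holds for all initial propensities, so it also holds after every finite history.

## 5. Information received by fictitious players

### The basic rule

Fix an admissible division, and number the heads within each layer. We write $g$ for a scout's strategy of visiting head number $g$ of the next layer.

Near $\mathbf p^*$ a scout prefers the head that the other scouts have neglected most, because she is least likely to reach that team indirectly. The other scouts reason in the same way, so they can all arrive together. The next three lemmas make this precise.

Let $u_i(g,b;j)$ be the expected payoff of scout $i$ when she plays $g$, player $j$ plays $b$, and everybody else follows $\mathbf p^*$.

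**Lemma 5.1.** *Let $i$ be a scout of layer $\ell$, let $j\neq i$ be a scout, and let $h$ be in the support of $\mathbf p_j^*$.*

*(a) If $j$ is in another layer, then $u_i(g,h;j)$ does not depend on $g$.*

*(b) If $j$ is in layer $\ell$, then $u_i(g,h;j)=\alpha_{ij}-\kappa_{ij}\mathbf 1_{g=h}$ for constants $\alpha_{ij},\kappa_{ij}$. There are $\kappa>0$ and $\vartheta$, depending only on the layer, such that $\kappa_{ij}=\vartheta\kappa$ for teammates and $\kappa_{ij}=\kappa$ otherwise. Moreover $|\vartheta-1|\le1/k$.*

PROOF. Permuting the teams of one layer preserves $\mathbf p^*$. If $j$ is in layer $\ell+2$, permutations of layer $\ell+1$ prove (a). If $j$ is in layer $\ell+1$, permutations of layer $\ell+2$ show that $u_i(g,h;j)$ does not depend on $h$. It then equals its average over $h$, which is $u_i(\mathbf p^*)$.

In case (b), permutations of layer $\ell+1$ give the stated form. Put $E=\{i,j\}$, and let $o'$ be the team of $j$. Let $r\ne r'$ be teams of layer $\ell+1$. Write $\rho(x)$ for the set of players other than $i$ in the teams reachable from $x$ in $D_E$.

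Suppose $j$ visits $r$. By visiting $r$, player $i$ reaches $\rho(r)$. By visiting $r'$ she reaches $\rho(r')$, and also $\rho(r)$ if $r'\in\mathrm{An}_E(o')$. Since $\mathbb E|\rho(r)|=\mathbb E|\rho(r')|$,
$$\kappa_{ij}=\mathbb E\big[\,|\rho(r)\setminus\rho(r')|\ \mathbf 1_{r'\in\mathrm{An}_E(o')}\big].$$
Within the layer, this depends only on whether $i$ and $j$ are teammates.

The number $\sigma=\pi_E(\{r\})$ is the same in both cases. Lemma 3.1(c) gives $\kappa_{ij}\le W_{\ell+1}\sigma+8W\varepsilon$.

For a lower bound, note that the integrand is at least $W_{\ell+1}$ when no link enters $r$ and $\mathrm{An}_E(o')$ contains every team. The events that no link enters $r$ and that none enters $o'$ are independent, since they concern links from different layers. Lemma 3.1(a) and (c) therefore give
$$\kappa_{ij}\ge W_{\ell+1}(\sigma-4e^{-2k}-4\varepsilon).$$
Thus $\kappa_{ij}=W_{\ell+1}\sigma\,(1+O(e^{-k/4}))$ in both cases, which proves (b). ■

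Fix a layer $\ell$ and put $m=M_{\ell+1}$. Let $K$ be the matrix, indexed by the scouts of layer $\ell$, with zero diagonal and other entries $\kappa_{ij}/\kappa$. Then
$$K=J-\mathrm{Id}+(\vartheta-1)B,$$
where $J$ is the matrix of ones and $B$ is the adjacency matrix of the teammate relation. The symmetric matrix $J-\mathrm{Id}$ has eigenvalues $-1$ and $kM_\ell-1$, while $\|(\vartheta-1)B\|\le(k-1)/k<1$. So $K$ is invertible. Its rows have a common sum
$$R\ge kM_\ell-2\ge km/2 .$$

For a given history, let $N(g)$ be the vector of counts $N_j(g)$ of the scouts $j$ of the layer. Call a history of length $t$ *$\Delta$-balanced* if it uses only strategies in the support of $\mathbf p^*$ and $|N_j(b)-t\,p_j^*(b)|\le\Delta$ for all players $j$ and strategies $b$.

**Lemma 5.2.** *There are numbers $\theta_i(g)$, depending linearly on the priors, such that after a $\Delta$-balanced history of length $t$ the payoff that scout $i$ expects from $g$ is*
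$$C_i-\frac\kappa t\Big((KN(g))_i-\theta_i(g)\Big)+O(t^{-2}). \tag{4}$$
*Here $C_i$ may depend on the history and the priors, but not on $g$. The error constant depends only on the division, on $\Delta$ and on a bound for the prior weights.*

PROOF. We have
$$z^i_j-\mathbf p^*_j=\frac{(\lambda^i_j-\Lambda^i_j\mathbf p_j^*)+(N_j-t\mathbf p_j^*)}{t}+O(t^{-2}),$$
and the numerator is bounded. By multilinearity, the expected payoff of $g$ is
$$u_i(\mathbf p^*)+\sum_{j\ne i}\sum_b u_i(g,b;j)\big(z^i_j(b)-p^*_j(b)\big)+O(t^{-2}).$$
Define $\kappa\theta_i(g)/t$ to be the contribution of the vectors $\lambda^i_j-\Lambda^i_j\mathbf p^*_j$. The vectors $N_j-t\mathbf p^*_j$ vanish for inner players. By Lemma 5.1, those of the scouts contribute $-\kappa(KN(g))_i/t$ plus terms that do not depend on $g$. ■

Scouts may disagree about which head is most neglected, since their priors differ and each leaves out her own visits. Because $K$ is invertible, a suitable past can remove all these disagreements at once. The rounding step in the proof is a standard device (compare [2]).

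**Lemma 5.3.** *For any priors there are integer vectors $y(1),\dots,y(m)$ with sum zero such that, for every scout $i$ of the layer, the numbers $L_i(g)=(Ky(g))_i-\theta_i(g)$ satisfy*
$$L_i(1)<L_i(2)<\dots<L_i(m)<L_i(1)+R, \tag{5}$$
*with a margin of at least $1$ in each inequality.*

PROOF. Take the real vectors $K^{-1}\big(\theta(g)+(gR/m)\mathbf 1\big)$ and subtract their mean over $g$. This gives vectors $x(g)$ with sum zero such that
$$(Kx(g))_i-\theta_i(g)=gR/m+\gamma_i$$
for some constants $\gamma_i$.

Number the scouts, and set
$$Y(j,g)=\Big\lfloor\sum_{j'\le j,\ g'\le g}x_{j'}(g')\Big\rfloor,$$
$$y_j(g)=Y(j,g)-Y(j-1,g)-Y(j,g-1)+Y(j-1,g-1).$$
Since $Y(j,m)=Y(j,0)=0$, the vectors $y(g)$ sum to zero. Each entry of $y(g)-x(g)$ has absolute value less than $2$. By telescoping, the sum of its entries has absolute value less than $1$. So each entry of $K(y(g)-x(g))$ has absolute value less than $1+2+2(k-1)/k<5$.

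Each gap in (5) is therefore at least $R/m-10\ge k/2-10\ge1$. ■

We can now prove our main result.

**Theorem 5.4.** *Let $0<c<1$ and let $n$ be sufficiently large. For every choice of priors there is a finite history after which fictitious play has the following properties.*

*(i) Best responses are unique in every round, and play is periodic.*

*(ii) All beliefs converge to one Nash equilibrium, and in every round each player expects at least $(1-c)(n-1)$ pieces of information.*

*(iii) In every round each player receives at most $14n^{2/3}$ pieces. If $n$ is a multiple of $3(k_c+1)$, she receives at most $4k_c+3$ pieces.*

PROOF. Take a division from Lemma 3.3, using teams of size $k_c+1$ if $n$ is a multiple of $3(k_c+1)$. Apply Lemma 5.3 to each layer.

Let $t_0$ be a large multiple of $M(M+1)$. Choose a history of length $t_0$ in which the inner players always visit their children and each scout $j$ of layer $\ell$ plays $g$ exactly $t_0/M_{\ell+1}+y_j(g)$ times. These numbers are nonnegative integers with sum $t_0$.

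We claim that in round $t_0+s$ the inner players visit their children and all scouts of layer $\ell$ visit the head whose number is congruent to $s$ modulo $M_{\ell+1}$. Suppose this has been so in the rounds since $t_0$. The history is then $\Delta$-balanced with $\Delta=1+\max|y_j(g)|$, which does not depend on $t_0$. All beliefs are therefore within a constant multiple of $1/t_0$ of $\mathbf p^*$. By Theorem 3.2 and continuity, if $t_0$ is large, only strategies in the support of $\mathbf p^*$ can be best responses. This settles the claim for the inner players.

Now consider a scout $i$ of layer $\ell$. Put $m=M_{\ell+1}$ and write $s-1=qm+h$ with $0\le h<m$. Then
$$(KN(g))_i-\theta_i(g)=L_i(g)+R\,\mathbf 1_{g\le h}+R\,(t_0/m+q).$$
By (5), this is smallest at $g=h+1$, with a margin of at least $1$. By (4), that strategy is better than the rest of the support by at least $\kappa/t-O(t^{-2})$, where $t=t_0+s-1$. The error constant depends on neither $s$ nor $t_0$. Hence one sufficiently large $t_0$ makes the advantage positive for all $s$. This proves the claim, and with it (i).

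The histories remain $\Delta$-balanced, so beliefs converge to $\mathbf p^*$. The second part of (ii) holds for every best response, as noted in Section 3.

Finally, in each round only one team in each layer is visited by scouts. A player can reach only these three teams and members of her own. This gives (iii). ■

A fictitious player never chooses to visit nobody, so she always receives at least one piece. Along the arithmetic progression, the order of magnitude in $n$ given by (iii) is therefore the worst possible.

The initial history in Theorem 5.4 need not consist of best responses. It can be absorbed into the priors, or it can be produced by mistakes.

**Corollary 5.5.** *Let $c$ and $n$ be as in Theorem 5.4.*

*(a) There is a nonempty open set of priors for which (i)–(iii) hold from the first round. It contains common priors with full support.*

*(b) Suppose that in round $t$ each player independently, with probability $\delta_t\in(0,1)$, replaces her choice by a uniformly random strategy, and that $\sum_t\delta_t<\infty$. Then for every choice of priors there is a positive probability that (i)–(iii) hold from some round on.*

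PROOF. (a) Start with all weights equal to $1$. The inequalities (5) persist, with margin $1/2$, in a bounded neighborhood of these priors. The estimates in the proof of Theorem 5.4 are uniform on that neighborhood, so a single history works for all of it. Adding the counts of this history to the weights translates the neighborhood onto the required set.

(b) The required history has positive probability. Given that history, the probability of no further mistake is $\prod_{t>t_0}(1-\delta_t)^n>0$. ■

### Variants of the rule

One might hope that players who look for temporal patterns would escape. Conditioning on the recent past is not enough.

**Remark 5.6.** Suppose that all players sort histories into the same finitely many classes and keep separate weights for each class, as in [8]. Taking the last few networks as the class gives a rule in the spirit of Skyrms's inductive logic for Markov chains [17]. The rounds belonging to one class then form an ordinary run of fictitious play. If the priors for each class lie in the open set of Corollary 5.5(a), the bounds in (iii) hold in every round.

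The assumption that the other players are independent does matter. Suppose instead that each player applies Carnap's rule to the *joint* choices of the others, with arbitrary prior weights, and chooses a best response.

**Proposition 5.7.** *Under this rule,*
$$\limsup_{t\to\infty}\ \max_i I_i(t)\ \ge\ \sqrt{(1-c)(n-1)}-1 .$$

PROOF. Suppose that from some round on nobody receives more than $H$ pieces. Then nobody visits more than $H$ players. Against any network played since that round, a strategy with at most $H$ visits would have reached at most $H(H+1)$ players. The total probability that a player assigns to these networks tends to $1$. Her expected information is at least $\underline u$, so $H(H+1)\ge\underline u$. ■

Huttegger and Skyrms also consider randomizing over approximate best responses, which always led to the circle in their simulations with three and four players. Near our equilibrium such randomization removes the synchronization, but it need not produce the circle.

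**Remark 5.8.** Fix an admissible division. Let the players choose uniformly among the strategies whose expected payoff is within $\delta>0$ of the maximum. If $\delta$ is small, Theorem 3.2 gives a neighborhood of $\mathbf p^*$ in which these strategies are exactly the support of $\mathbf p^*$. While beliefs stay in this neighborhood, the networks are independent draws from $\mathbf p^*$. With priors $\Lambda\mathbf p^*$, the strong law of large numbers shows that beliefs stay there forever with probability tending to $1$ as $\Lambda\to\infty$. On that event no circle ever forms, although almost surely each player receives at least $\underline u$ pieces on average.

## 6. Discussion

Measured by their ability to find the circle in small groups, fictitious players do better than reinforcement learners [10]. Measured by the information they are sure to receive in large groups, the order is reversed. A reinforcement learner responds to what her visits have delivered, and persistent poor returns eventually drive her to something else. A fictitious player never compares her returns with her expectations.

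The players in Theorem 5.4 observe everything, and they learn the limiting frequencies of every individual correctly. Their error lies in assembling paths from links that were observed in different rounds. The belief in independence then sustains the correlation that makes it false: everybody seeks out the source that the others have neglected, and so everybody consults the same source. By Theorem 5.4 no choice of prior weights excludes this outcome. By Proposition 5.7, reasoning about whole networks excludes at least its most extreme form.

Our results concern what can be guaranteed, and we have not shown that collapse is likely. In particular, we have not shown that it arises from uniform priors without mistakes, so the conjecture of [10] about that case is not decided here. The groups in our construction are very large, and we have made no attempt to reduce the constants. The proof also uses simultaneous moves and equal values for all pieces of information. It does not cover inertia or persistent noise.

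Two questions remain open. We do not know whether the constant bound holds for all large $n$, or whether players who learn about joint behavior always secure a fixed positive fraction of the information.
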